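# Receptive Field, Convergence Rate, and Phase Poles of Unrolled Networks for Blind Parallel MR Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrolled networks for blind parallel MRI, such as the BPMRI-Net of Yang et al., output a complex image in order to keep its phase. We ask whether they can do so without creating phase poles. The setting is an $n\times n$ grid that is periodic in the phase-encoding direction, a 1D Cartesian mask, and $N_c\ge2$ coils whose normalized sensitivities change by at most $\kappa\in[2\pi/n,1/5]$ per pixel.

For maps with receptive radius $r$ along the readout, which include BPMRI-Net with its global normalizations frozen, there is a threshold at $r=n/2-O(1/\kappa)$. Below it, a map that never creates a pole estimates a linear phase ramp no better, in the worst case, than a map that discards the phase. In explicit parameter ranges, a map that follows the ramp creates $\Omega(\kappa n^2/r)$ poles in the worst case and $\Omega(N_c^{-1/2}(n/r)^{3/2})$ poles on average for a Gaussian coil model. The threshold and both orders are attained for fully sampled data.

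An explicit phantom gives related bounds with instance normalization. These limit convergence guarantees when $1/n\ll\kappa\le n^{-1/2}$. If sub-networks of fixed radius converge with factor $q$ and a polynomial prefactor, and the limit has no signal voids and phase-gradient error $O(\kappa)$, then $1-q=O(\log n/n)$.

**Key words.** Parallel MR imaging, unrolled network, phase singularity, receptive field, lower bound.

**AMS subject classifications.** 94A08, 92C55, 68T07, 65J22

## 1. Introduction

In parallel magnetic resonance imaging, coil $l$ measures

$$
f_l=A(s_l\odot u),\qquad l=1,\dots,N_c, \tag{1.1}
$$

up to noise. Here $u$ is the complex image, $s_l$ is a sensitivity map, and $A$ is an undersampled Fourier transform. When the sensitivities are unknown, a method can recover the coil images $v_l=s_l\odot u$ and return their root sum of squares (SoS), which has no phase. It can also estimate $u$ and the $s_l$ jointly [8, 14]. Smoothness of the sensitivities then determines the phase of $u$ up to a slowly varying error.

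Yang, Wang, Wang, Sun, and Xu [15] name the loss of phase as a drawback of the first approach and take the second. Their BPMRI-Net alternates gradient steps in $u$ and in the $s_l$, with a convolutional sub-network after each step. They prove linear convergence under Lipschitz and parameter conditions.

Complex reconstructions have a well-known artifact, the *phase pole*: a point around which the reconstructed phase turns by $2\pi$ although the true phase does not [2, 5]. Poles are usually attributed to a poor reference coil or a poor local minimum, so one might expect a well-trained network to avoid them. This paper asks whether it can. We show that a short receptive field or fast convergence forces poles or large phase errors, whatever the weights.

### 1.1. Our contributions

All results use the setting of section 2, and all upper bounds use fully sampled data.

1. **A threshold.** If the readout receptive radius is at most $n/2-\pi/(2\kappa)-1$, a pole-free map recovers phase ramps no better than SoS in the worst case (Theorem 3.3). Radius $\lfloor n/2\rfloor$ allows pole-free recovery with an error independent of the ramp (Theorem 4.2).

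2. **The optimal number of poles.** Among maps that follow sufficiently large ramps, the optimal worst-case number is $\Theta(\kappa n^2/r)$ for $r$ between $1/\kappa$ and the threshold. For Gaussian arrays with correlation length $\ell\ge n^{1/3}$ and $2\ell\le r\le n/(256N_c)$, the optimal mean number is $\Theta(N_c^{-1/2}(n/r)^{3/2})$ (Theorem 4.4).

3. **A limit on convergence guarantees.** Given $r$ and $1/\kappa$ small compared with $n$, one phantom forces poles or large phase errors in all convolutional networks of radius $r$, even with instance normalization (Theorem 3.5). This gives the bound $1-q=O(\log n/n)$ under the hypotheses of Corollary 3.8.

### 1.2. Related work

The convergence theorems of Ryu et al. [11], Yang et al. [15], and Gan et al. [6] concern fixed points or stationary points. They do not address the phase of the limit.

The closest work on poles is constructive. Blumenthal and Uecker [2] detect and remove poles during nonlinear inversion, and Dymerska et al. [5] report singularity-free phase images in the acquisitions they evaluate. We know of no earlier lower bound on the number of poles for a class of reconstruction methods.

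Phase unwrapping is known to be difficult for networks with a fixed receptive field [9]. Our obstruction is different. The output here is never unwrapped, and with one coil the pointwise map $\hat u=v_1$ is already accurate and pole-free.

Several tools come from other fields. The array in Lemma 3.1 is a version of the Thouless pump [12], and the conflict between locality and a smooth choice of phase has an analogue for Wannier functions [3]. Comparing inputs that look alike locally is standard in distributed computing [10]. Lemma 3.2 uses Le Cam's two-point method [13]. Abbe et al. [1] use slowly varying phase changes to rule out long-range phase recovery on planar grids. Their result concerns distant pixels, whereas a pole is an error visible in a single cell.

### 1.3. Organization of the paper

Section 2 describes the network and defines poles. Section 3 proves the worst-case lower bounds and applies them to the converged network. Section 4 treats sharpness and random arrays, and section 5 discusses limitations. Two proofs are given in the appendices.

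## 2. Problem setting

### 2.1. Model

Pixels are $p=(x,y)$, with readout coordinate $x\in\{1,\dots,n\}$ and phase-encoding coordinate $y\in\mathbb Z_n$. A *column* is the set of pixels with a given $x$. The mask keeps whole readout lines, so $A^HA$ acts on every column by the same circulant matrix. Full sampling is included.

Write $S=(s_1,\dots,s_{N_c})$ for the array and $V=uS$ for the coil images. An array is *$\kappa$-smooth* if $\|S(p)\|=1$ everywhere and $\|S(p)-S(p')\|\le\kappa$ for adjacent pixels. Throughout,

$$
N_c\ge2,\qquad \frac{2\pi}{n}\le\kappa\le\frac15,\qquad L=2\Big\lceil\frac{\pi}{2\kappa}\Big\rceil,\qquad \lambda=\arcsin\kappa .
$$

Let $e_t(y)=\exp(2\pi\mathrm i\,ty/n)$ for integer $t$. Multiplication by this ramp shifts the echo by $t$ lines in $k$-space. Fix any magnitude image $\rho>0$. For a positive integer $T\le n/4$, let $\mathcal C(\kappa,T)$ be the set of inputs with $u=\rho e_t$, $|t|\le T$, and a $\kappa$-smooth array.

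A *reconstruction map* is a measurable map $\Phi:V\mapsto\hat u$. A method for undersampled data is such a map, with first step $v_l\mapsto Av_l$.

### 2.2. The unrolled network

BPMRI-Net starts from a pointwise function of the zero-filled images $A^Hf_l$ and iterates

$$
\begin{aligned}
u^{(K+1)}&=F_u\big(u^{(K)}-\eta_u\nabla_uH(u^{(K)},S^{(K)})\big),\\
s_l^{(K+1)}&=F_s\big(s_l^{(K)}-\eta_s\nabla_{s_l}H(u^{(K+1)},S^{(K)})\big),
\end{aligned}\tag{2.1}
$$

where

$$
H(u,S)=\frac12\sum_l\|A(s_l\odot u)-f_l\|^2+\frac\alpha2\|u\|^2+\frac\beta2\sum_l\|s_l\|^2 .
$$

The sub-networks $F_u,F_s$ consist of convolutions, pointwise operations, instance normalization, and a projection onto a ball. Let $r_0$ be the sum of the filter radii over their layers. In [15], $r_0=10+8=18$.

**Definition 2.1.** The *strip* at $x$ is the set of columns within distance $r$ of $x$.

- $\Phi$ is *$r$-local* if column $x$ of $\hat u$ depends only on the restriction of $V$ to the strip at $x$.
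- $\Phi$ is *$r$-convolutional* if, for every $V$ and all $x,x'\in[r+1,n-r]$,
$$
V(x+d,\cdot)=V(x'+d,\cdot)\ \text{ for all }|d|\le r\quad\Longrightarrow\quad \hat u(x,\cdot)=\hat u(x',\cdot).
$$

The second property compares two places in one input, so it allows the use of global statistics.

**Lemma 2.2.** *For all weights, the map $V\mapsto u^{(K)}$ is $r_0K$-convolutional. If the normalization statistics are frozen and the projection is pixelwise or absent, it is also $r_0K$-local.*

*Proof.* Fix $V,x,x'$. Say that a feature map agrees to depth $a$ if its columns $x+d$ and $x'+d$ coincide for $|d|\le a$. Pointwise operations and $A^HA$ preserve the depth, and hence so do the initialization and the gradient steps. For the fixed input, instance normalization and the projection scale and shift each channel by constants, so they also preserve the depth.

A convolution reduces the depth by at most its radius, and one iteration therefore reduces it by at most $r_0$. The same count of radii proves locality when no global statistics are used. ∎

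### 2.3. Phase poles

Orient edges toward increasing $x$ or $y$, and set $\operatorname{Arg}0=0$. The *phase step* $\omega_w(p,p')\in(-\pi,\pi]$ of an image $w$ is $\operatorname{Arg}w(p')-\operatorname{Arg}w(p)$ modulo $2\pi$.

**Definition 2.3.** The *charge* of a cell of four adjacent pixels is the counterclockwise signed sum of its four phase steps, divided by $2\pi$. A *pole* is a cell of nonzero charge, also called a residue [7]. The *winding* of column $x$ is the integer

$$
W_w(x)=\frac1{2\pi}\sum_{y\in\mathbb Z_n}\omega_w\big((x,y),(x,y+1)\big).
$$

Charges lie in $\{-1,0,1\}$, and the charges between columns $x$ and $x+1$ sum to $W_w(x+1)-W_w(x)$. Therefore

$$
\#\{\text{poles between columns }x\text{ and }x'\}\ \ge\ |W_w(x')-W_w(x)|. \tag{2.2}
$$

Write $P$ for the number of poles of $\hat u$, and put $W=W_{\hat u}$. The *winding error* is $E=\max_x|W(x)-W_u(x)|$. For $u=\rho e_t$, it is the error, in $k$-space lines, of the echo shift read from the output. These objects have no poles, so every pole of $\hat u$ is spurious.

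On $\mathcal C(\kappa,T)$, the SoS image has $P=0$ and worst-case winding error $T$.

## 3. Lower bounds

The sub-networks are arbitrary, so we can use only the properties in Definition 2.1. Within one strip, a small ramp can be attributed either to the object or to the array. With two coils, a smooth array can carry that ramp in one strip and not in the next. By (2.2), a pole-free output must have the same winding in both strips, which prevents it from responding to the ramp.

**Lemma 3.1 (Pump).** *Let $1\le k\le\kappa n/(2\pi)$ be an integer. There is a $\kappa$-smooth array on $L+1$ consecutive columns that equals $(1,0,\dots,0)$ on the first and $(e_k,0,\dots,0)$ on the last.*

*Proof.* Put $\gamma=\pi d/L$ on column $d\in\{0,\dots,L\}$. Define the first two components by

$$
(\cos\gamma,\ \sin\gamma)\quad\text{if }\gamma\le\pi/2,\qquad
(-e_k(y)\cos\gamma,\ \sin\gamma)\quad\text{if }\gamma\ge\pi/2, \tag{3.1}
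$$

and let the others vanish. The two formulas agree on column $L/2$. Differences along $x$ have norm at most $\pi/L\le\kappa$, and differences along $y$ have norm at most $2\pi k/n\le\kappa$. ∎

We omit the zero components from now on.

**Lemma 3.2.** *Let $\Phi$ be $r$-local, let $S$ be any random array, and let $x_1<\dots<x_m$. Let $j\ge1$ be an integer and $T$ a positive multiple of $j$. Write $\mathbb P_t,\mathbb E_t$ for probability and expectation with input $\rho e_tS$. Assume that:*

1. *the restrictions of $S$ to the strips at $x_1,\dots,x_m$ are independent;*
2. *on each of these strips, the laws of $S$ and $e_jS$ are at total variation distance at most $1/2$;*
3. *for some $E_0<T$, we have $\mathbb P_t(|W(x_i)-t|\le E_0)>1/2$ for all $i$ and $t=\pm T$.*

*Then some multiple $t$ of $j$ with $|t|\le T$ satisfies*

$$
\mathbb E_tP\ \ge\ \frac{(m-1)j}{6}\Big(1-\frac{E_0}{T}\Big).
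$$

*Proof.* Let $c_i(t)$ be a median of $W(x_i)$ under $\mathbb P_t$, and put $d_i(t)=\mathbb E_t|W(x_i)-c_i(t)|$. By locality and (1), the variables $W(x_i)$ are independent. A median minimizes the mean absolute deviation, so conditioning on $W(x_{i+1})$ and using (2.2) gives

$$
\mathbb E_tP\ \ge\ \sum_{i<m}\mathbb E_t|W(x_i)-W(x_{i+1})|\ \ge\ \sum_{i<m}d_i(t). \tag{3.2}
$$

Since $\rho e_{t+j}S=\rho e_t(e_jS)$, assumption (2) shows that the laws of $W(x_i)$ under $\mathbb P_t$ and $\mathbb P_{t+j}$ have a common part of mass at least $1/2$. Integrating the triangle inequality against that part gives

$$
d_i(t)+d_i(t+j)\ \ge\ \tfrac12|c_i(t+j)-c_i(t)| .
$$

By (3), $c_i(T)-c_i(-T)\ge2(T-E_0)$. Summing along $t=-T,-T+j,\dots,T$ therefore yields

$$
\sum_td_i(t)\ge(T-E_0)/2.
$$

There are $2T/j+1\le3T/j$ values of $t$. Averaging (3.2) over them proves the claim. ∎

**Theorem 3.3.** *Let $2r+L<n$, let $1\le k\le\kappa n/(2\pi)$ be an integer, and let $T\le n/4$ be a positive multiple of $k$. Suppose that an $r$-local map has winding error at most $E_0<T$ on $\mathcal C(\kappa,T)$. Then for some input in this class,*

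$$
P\ \ge\ \Big\lfloor\frac{n-1}{2r+L}\Big\rfloor\,\frac k6\,\Big(1-\frac{E_0}{T}\Big).
$$

*In particular, taking $k=1$, an $r$-local map that is pole-free on $\mathcal C(\kappa,T)$ has worst-case winding error at least $T$, the error of SoS.*

*Proof.* Take all columns $x_i=1+(i-1)(2r+L)\le n$, and choose $a_i$ independently and uniformly from $\{0,k\}$. Set $S=(e_{a_i},0)$ on the strip at $x_i$.

Between consecutive strips, keep $S$ constant in $x$ if $a_i=a_{i+1}$, and otherwise insert the pump or its reversal. After the last strip, keep $S$ constant in $x$. Every resulting array is $\kappa$-smooth.

The laws of $a_i$ and $a_i+k$ are at total variation distance $1/2$. Lemma 3.2 applies with $j=k$, and some realization has at least the mean number of poles. ∎

**Remark 3.4.** (i) The two coordinate vectors in (3.1) can be replaced by any two pointwise orthogonal $\kappa_0$-smooth arrays. The resulting arrays are $(\kappa+2\kappa_0)$-smooth, so the obstruction does not depend on inactive coils.

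(ii) Suppose that $\Phi$ commutes with cyclic shifts in $y$, as (2.1) does with circular padding. If $\rho$ is independent of $y$ and $k$ divides $n$, the inputs in the proof have period $n/k$. The poles then occur in groups of $k$, and at most one in each group lies on the edge of the field of view.

(iii) Let $\Phi$ be continuous, with any receptive field. Varying $\gamma$ in (3.1) on all columns at once, with $k=1$, connects $(\rho e_t,0)$ to $(\rho e_{t+1},0)$ within $\mathcal C(\kappa,T)$. If the winding error stays below $T$, then $W(x)$ changes along one of these paths, so the linearly interpolated output vanishes for some input. This argument resembles [4]. It gives no count, and the input may be exceptional.

With instance normalization, distant strips are no longer independent. We handle this by placing all the required comparisons in one input.

A *slab phantom* has a $\kappa$-smooth array and an object that vanishes outside some separated intervals of columns, called slabs. On each slab the object is a ramp $e_t$ with $|t|\le n/4$. For these inputs, $P$ and $E$ are measured on the slabs only. We also use the *phase-gradient error*

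$$
\Lambda(\hat u)=\max|\omega_{\hat u}(p,p')-\omega_u(p,p')| ,
$$

where the maximum runs over edges in the slabs other than those from $y=n-1$ to $y=0$. Thus $\Lambda$ makes no use of periodicity.

**Theorem 3.5.** *Let $m\ge2$ and $k\ge1$ be integers with*

$$
k\le\frac{\kappa n}{2\pi},\qquad m(4r+2L)\le n,\qquad mk\le\frac n4 . \tag{3.3}
$$

*There is a slab phantom on which every $r$-convolutional map satisfies*

$$
P+2E\ \ge\ (m-1)k\qquad\text{and}\qquad \Lambda\ \ge\ \frac{2(m-1)k}{n}.
$$

*Proof.* Put $x_1=r+1$, $x_i'=x_i+2r+L$, and $x_{i+1}=x_i'+2r+L$. Slab $i$ is $[x_i-r,x_i'+r]$, and by (3.3) all $m$ slabs fit in the image. Let $u=e_{(i-1)k}$ on slab $i$.

Set $S=(1,0)$ on the strip at $x_i$ and $S=(e_k,0)$ on the strip at $x_i'$. Join these strips by the pump inside each slab and by its reversal between slabs. Keep $S$ constant in $x$ after the last slab.

The coil images equal $(e_{ik},0)$ on the strips at both $x_i'$ and $x_{i+1}$. Hence

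$$
\hat u(x_i',\cdot)=\hat u(x_{i+1},\cdot). \tag{3.4}
$$

It follows that $W(x_m')-W(x_1)=\sum_i\big(W(x_i')-W(x_i)\big)$, which is at most $P$ by (2.2). Therefore

$$
(m-1)k\ \le\ P+|W(x_1)|+|W(x_m')-(m-1)k|\ \le\ P+2E. \tag{3.5}
$$

For the second claim we may assume $\Lambda<\pi/2$, because $2(m-1)k/n\le1/2$. Every slab cell with $0\le y\le n-2$ then has charge zero.

Let $J(x)$ be the sum of the $n-1$ phase steps of $\hat u$ from $(x,0)$ to $(x,n-1)$. Sum the zero charges between $x_i$ and $x_i'$. The steps along rows $0$ and $n-1$ have modulus at most $\Lambda$, so

$$
|J(x_i')-J(x_i)|\le2(2r+L)\Lambda .
$$

By (3.3) and (3.4), $|J(x_m')-J(x_1)|\le n\Lambda$. On the other hand, $J(x_1)$ is within $n\Lambda$ of $0$, and $J(x_m')$ is within $n\Lambda$ of $2\pi(m-1)k(n-1)/n$. Since $n\ge2\pi/\kappa>31$,

$$
3n\Lambda\ \ge\ 2\pi(m-1)k\,\frac{n-1}{n}\ \ge\ 6(m-1)k. \qquad ∎
$$

We now pass to the limit of (2.1), whose receptive field is unbounded.

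**Assumption 3.6 (Linear convergence).** There are $D>0$ and $q\in(0,1)$ such that, for every input with $\max_p\|V(p)\|\le1$, the iterates have a limit $\hat u$ and $\|u^{(K)}-\hat u\|_\infty\le Dq^K$ for all $K$.

The conclusion of [15, Theorem 3.16] has this form. It bounds the Euclidean error by

$$
\frac{q^K}{1-q}\Big(\|u^{(1)}-u^{(0)}\|+\sum_l\|s_l^{(1)}-s_l^{(0)}\|\Big).
$$

We use only Assumption 3.6, so what follows applies whichever conditions are used to establish it.

Call a cell *$\mu$-dark* if the bilinear interpolant of $\hat u$ has modulus at most $\mu$ somewhere in the closed cell. Let $N_\mu$ be the number of $\mu$-dark cells in the slabs, where the true pixels have modulus one.

**Theorem 3.7.** *Suppose that Assumption 3.6 holds, that $Dq^K\le\mu$, and that $m\ge2$, $k\ge1$ satisfy (3.3) with $r=r_0K$. On the phantom of Theorem 3.5, the limit $\hat u$ has both of the following properties:*

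*(a) $N_\mu+E\ge(m-1)k/2$;*

*(b) either $|\hat u|<n\mu$ at some slab pixel, or $\Lambda(\hat u)\ge\big(2(m-1)k-\pi\big)/n$.*

*Proof.* See Appendix A. ∎

Lemma 4.1 below gives a benchmark. On every fully sampled slab phantom, one can obtain the exact magnitude with $P=0$, $E=O(\kappa n)$, and $\Lambda=O(\kappa)$.

**Corollary 3.8.** *Consider one network (2.1) for each $n$, with $r_0$ fixed, satisfying Assumption 3.6 with $D\le n^a$ for a fixed $a\ge0$. Let $\kappa\le n^{-1/2}$ and $\kappa n\to\infty$.*

*(a) Suppose that $q$ is bounded away from $1$. For large $n$, there is a slab phantom on which the limit satisfies $N_{n^{-2}}+E\ge c\kappa^2n^2$. On the same phantom, either $|\hat u|<1/n$ at a slab pixel or $\Lambda\ge c\kappa^2n$. The constant $c>0$ is absolute.*

*(b) Suppose that on every slab phantom the limit satisfies $|\hat u|\ge1/n$ on the slabs and $\Lambda\le C\kappa$, with $C$ fixed. Then $1-q=O(\log n/n)$.*

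*Proof.* Take

$$
\mu=n^{-2},\qquad K=\Big\lceil\frac{(a+2)\log n}{1-q}\Big\rceil,\qquad k=\Big\lfloor\frac{\kappa n}{2\pi}\Big\rfloor .
$$

Then $Dq^K\le\mu$ and $k\ge\kappa n/(4\pi)$.

In (a), $r_0K=O(\log n)$ while $L\ge\pi\sqrt n$. Thus $m=\lfloor n/(4L)\rfloor$ satisfies (3.3) for large $n$, since also $mk\le\kappa^2n^2/(8\pi^2)\le n/4$. Both $m$ and $k$ have order $\kappa n$, and Theorem 3.7 applies.

In (b), fix an integer $m>2\pi C+5$. Then $(2(m-1)k-\pi)/n>C\kappa$. For large $n$ we have $mk\le n/4$ and $2mL\le n/2$. If also $4mr_0K\le n/2$, Theorem 3.7(b) would contradict the hypothesis. Hence $K>n/(8mr_0)$, which gives the claim. ∎

For example, let $\kappa=n^{-1/2}$. A convergence factor independent of the resolution forces a signal void or a phase-gradient error bounded below by a constant, although an error of order $n^{-1/2}$ is attainable.

## 4. Sharpness

### 4.1. Smooth arrays

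Let $B$ be an interval of columns on which $u$ does not vanish. Using only $V|_B$, choose a function $g_B$ of unit modulus that minimizes

$$
\max_{(p,p')\text{ an edge in }B}\ \Big|\operatorname{Arg}\Big\langle\frac{V(p)}{g(p)},\frac{V(p')}{g(p')}\Big\rangle\Big| . \tag{4.1}
$$

**Lemma 4.1.** *If the array is $\kappa$-smooth, a minimizer exists, and every phase step of $g_B/u$ has modulus at most $2\lambda$. If $u=\rho e_t$ on $B$ with $|t|\le n/4$, then $\hat u=\|V\|g_B$ has the exact magnitude on $B$ and satisfies there*

$$
P=0,\qquad E\le\lambda n/\pi,\qquad \Lambda\le2\lambda .
$$

*Proof.* On every edge, $|\langle S(p),S(p')\rangle-1|\le\kappa$. This inner product is therefore nonzero, with argument at most $\lambda$ in modulus. The objective (4.1) is continuous on a compact set, and its value at $g=u/|u|$ is at most $\lambda$.

For any $g$, the argument in (4.1) differs from $\operatorname{Arg}\langle S(p),S(p')\rangle$ by the phase step of $g/u$, up to sign and modulo $2\pi$. This proves the first claim.

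Since $\pi/2+2\lambda<\pi$, the steps of $\hat u$ are the sums of those of $u$ and $g_B/u$. The bounds on $E$ and $\Lambda$ follow. There are no poles because $8\lambda<2\pi$. ∎

**Theorem 4.2.** *For fully sampled data, the following maps exist, each with winding error at most $\lambda n/\pi$ on $\mathcal C(\kappa,T)$ for all $T\le n/4$:*

*(a) a $\lfloor n/2\rfloor$-local map with $P=0$;*

*(b) for each $r\ge2$, an $r$-local map with $P\le2\lambda n^2/r$.*

*Proof.* (a) Let $x_0=\lceil n/2\rceil$. Let $g_-,g_+,g_0$ be the minimizers for $[1,x_0]$, $[x_0,n]$, and $\{x_0\}$. On the two halves, output

$$
\hat u(x,y)=\|V(x,y)\|\,g_\pm(x,y)\,\frac{g_0(y)}{g_\pm(x_0,y)} .
$$

The two definitions agree on column $x_0$, and the map is $\lfloor n/2\rfloor$-local. The steps of $\hat u/u$ are at most $2\lambda$ along $x$ and $6\lambda$ along $y$. Since $6\lambda<\pi/2$ and $16\lambda<2\pi$, there are no poles. Thus $W$ is constant, and Lemma 4.1 bounds its error on column $x_0$.

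(b) Split the columns into blocks of length $\lfloor r/2\rfloor$, the last possibly shorter, and use Lemma 4.1 on each block. Poles can occur only on the seams between blocks. There are at most $3n/r$ seams, and each touches exactly one odd-numbered block.

Multiply the output on each odd-numbered block by a unit constant that minimizes the number of poles on its seams. This constant depends only on that block and its neighbors, so the map is $r$-local.

To bound the minimum, choose the constant uniformly at random. In a seam cell, the two steps along $y$ differ by some $\Delta$ with $|\Delta|\le4\lambda$, and the lower step along $x$ is uniform on $(-\pi,\pi]$. The cell is a pole exactly when adding $\Delta$ moves that step out of $(-\pi,\pi]$. This has probability $|\Delta|/(2\pi)\le2\lambda/\pi$. Hence

$$
P\le\frac{3n}{r}\cdot\frac{2\lambda n}{\pi}\le\frac{2\lambda n^2}{r}. \qquad ∎
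$$

Theorems 3.3 and 4.2(a) place the threshold between $(n-L)/2$ and $n/2$ whenever $T>\lambda n/\pi$.

For the count, let $k=\lfloor\kappa n/(2\pi)\rfloor$, let $T\in[2\lambda n/\pi,n/4]$ be a multiple of $k$, and let $1/\kappa\le r<(n-L)/2$. Then $L\le6r$. Theorems 3.3 and 4.2(b) show that the least worst-case number of poles among $r$-local maps with winding error at most $T/2$ is $\Theta(\kappa n^2/r)$.

**Remark 4.3.** The global step (4.1) can be appended to a network. Suppose that the network's coil images $\hat V=\hat u\hat S$ satisfy $\|\hat V(p)-V(p)\|\le\varepsilon|u(p)|$, with $\kappa+4\varepsilon\le1/5$. Then $\hat V$ is the product of a $(\kappa+4\varepsilon)$-smooth array and an image with the phase of $u$. The phase bounds of Lemma 4.1 hold with this larger value of $\kappa$.

### 4.2. Random arrays

The arrays in section 3 were chosen adversarially. Poles are also forced under a Gaussian smoothness prior.

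Let $\ell$ be a positive integer, let $M=n/\ell$, and represent frequencies $\nu\in\mathbb Z_n$ in $(-n/2,n/2]$. Put

$$
\sigma_\nu^2=(1+\nu^2/M^2)^{-2},\qquad
s_l(x,y)=\sum_{b\in\mathbb Z}\big(1-|x/\ell-b|\big)_+\sum_{\nu}\sigma_\nu\,\xi_{l,b,\nu}\,e_\nu(y), \tag{4.2}
$$

where the $\xi_{l,b,\nu}$ are independent standard complex Gaussians. Along $y$, this is a Sobolev-type weighting as in [14]. Along $x$, it is linear interpolation between independent knots. These arrays are not normalized.

Take $\rho=1$. Say that a map *follows ramps up to $T$* if $\mathbb P_t(|W(x)-t|\le T/2)>1/2$ for all $x$ and all $|t|\le T$.

**Theorem 4.4.** *There is an absolute constant $C_0$ with the following property. Let*

$$
\ell\ge n^{1/3},\qquad 2\ell\le r\le\frac{n}{256N_c},\qquad j=\Big\lfloor\frac1{16}\sqrt{\frac n{N_cr}}\Big\rfloor,
$$

*and let $T$ be a multiple of $j$ with $C_0j\le T\le n/8$. Over all $r$-local maps of the fully sampled coil images that follow ramps up to $T$,*

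$$
\inf_\Phi\ \max_{|t|\le T}\ \mathbb E_tP\ =\ \Theta\Big(N_c^{-1/2}\,(n/r)^{3/2}\Big),
$$

*with absolute constants. The lower bound holds in particular for every 1D Cartesian mask.*

*Proof.* See Appendix B. ∎

Within this range, the optimal order does not depend on the correlation length $\ell$.

## 5. Conclusion and discussion

Choosing the image phase is a global task in blind parallel imaging, even with full noiseless data and very smooth coils. A strictly local map that follows phase ramps needs a receptive radius close to half the field of view to avoid poles. A linearly convergent convolutional iteration is close to one of finite depth, and so inherits a form of the same obstruction. The step (4.1) shows that the obstruction can be removed after the coil images have been recovered accurately.

The results have three limitations.

1. Pole counts include the cells that close the periodic phase-encoding direction. In general, Theorem 3.3 does not prevent a map from placing poles there or in a region of weak signal. Remark 3.4(ii) and the bounds on $\Lambda$ give statements about the interior.
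2. The upper bounds concern general maps with full data. We have not shown that (2.1) realizes them, or that the bound on $1-q$ is sharp.
3. The ten-iteration network in [15] has $r_0K=180$, more than half the width of its 320-pixel images. Our finite-depth bounds therefore make no claim about those experiments. They apply to larger grids or fewer iterations.

It remains open whether global pooling can improve on the order in Theorem 4.4 when the object carries different ramps in different regions.

## Appendix A. Proof of Theorem 3.7

Put $w=u^{(K)}$. By Lemma 2.2, Theorem 3.5 applies to $w$. The bilinear interpolants of $w$ and $\hat u$ differ by at most $\mu$. Let $\delta(p)\in(-\pi,\pi]$ be $\operatorname{Arg}w(p)-\operatorname{Arg}\hat u(p)$ modulo $2\pi$.

(a) If the interpolant of $w$ has no zero in a closed cell, it has a continuous argument there, and the charge of the cell is zero. Every pole of $w$ is therefore a $\mu$-dark cell of $\hat u$.

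On any edge, the quantity

$$
\omega_w(p,p')-\omega_{\hat u}(p,p')-\big(\delta(p')-\delta(p)\big) \tag{A.1}
$$

belongs to $\{-2\pi,0,2\pi\}$. Suppose that the interpolant of $\hat u$ has modulus greater than $\mu$ along the edge. Then the ratio of the two interpolants has positive real part there, so (A.1) vanishes.

Summing (A.1) around column $x$ shows that $|W_w(x)-W_{\hat u}(x)|$ is at most the number of edges in that column on which the interpolant of $\hat u$ reaches modulus at most $\mu$. For the columns $x_1$ and $x_m'$, assign each such edge to the slab cell on its right and left, respectively. These cells are distinct and $\mu$-dark. The first inequality in (3.5), applied to $w$, now gives

$$
(m-1)k\le N_\mu+2E+N_\mu .
$$

(b) Suppose that $|\hat u|\ge n\mu$ on the slabs and that $\Lambda(\hat u)<(2(m-1)k-\pi)/n$, which is less than $1/2$. Then $|\delta|\le\arcsin(1/n)\le\pi/(2n)$. On the edges that define $\Lambda$,

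$$
|\omega_{\hat u}(p,p')+\delta(p')-\delta(p)|\le\frac\pi2+\frac12+\frac\pi n<\pi .
$$

Thus (A.1) vanishes on these edges, and

$$
\Lambda(w)\le\Lambda(\hat u)+\frac\pi n<\frac{2(m-1)k}{n}.
$$

This contradicts Theorem 3.5. ∎

## Appendix B. Proof of Theorem 4.4

Below, $C$ denotes an absolute constant that may change from line to line.

**Lower bound.** Take all columns $x_i=1+4r(i-1)\le n$. Their strips involve disjoint sets of knots $b$, so the restrictions of $S$ are independent. Each strip involves at most $2r/\ell+3\le4r/\ell$ knots.

Let $\psi(\tau)=-2\log(1+\tau^2/M^2)$ on $[-n/2,n/2]$, extended periodically. Then

$$
|\psi'|\le\frac2M,\qquad
\int_{-n/2}^{n/2}(\psi')^2\le\int_{\mathbb R}\frac{16\tau^2\,d\tau}{(M^2+\tau^2)^2}=\frac{8\pi}{M}.
$$

Multiplication by $e_j$ changes the variance at frequency $\nu$ by the factor $e^{z_\nu}$, where $z_\nu=\psi(\nu-j)-\psi(\nu)$. Since $j\le M/2$, we have $|z_\nu|\le1$. For one coil and one knot, the Kullback–Leibler divergence of the shifted law from the original law is

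$$
\sum_\nu(e^{z_\nu}-1-z_\nu)\le\sum_\nu z_\nu^2\le\sum_\nu j\int_{\nu-j}^{\nu}(\psi')^2\le\frac{8\pi j^2}{M}.
$$

The divergence on a strip is therefore at most $32\pi N_crj^2/n\le\pi/8$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives assumption (2) of Lemma 3.2. With $E_0=T/2$, the lemma yields

$$
\max_t\mathbb E_tP\ \ge\ \frac{j}{12}\Big\lfloor\frac{n-1}{4r}\Big\rfloor ,
$$

which has the claimed order.

**Upper bound.** Split the columns into at most $2n/r$ blocks with lengths between $r/2$ and $r$. Each block contains at least $r/(4\ell)$ knot columns.

Within a block, average the squared moduli of the Fourier coefficients in $y$ over all coils and knot columns. This averages $h\ge N_cr/(4\ell)$ independent terms. At frequency $\nu+t$, the result is $\sigma_\nu^2G_\nu$, where the $hG_\nu$ are independent Gamma variables of shape $h$ and unit scale.

Let $\tau$ be the centroid of this spectrum over $(-n/2,n/2]$. Then

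$$
\tau-t=\frac XY,\qquad X=\sum_\nu d_\nu\sigma_\nu^2G_\nu,\qquad Y=\sum_\nu\sigma_\nu^2G_\nu ,
$$

where $d_\nu=\nu$ for $|\nu|\le n/4$, and $|d_\nu|\le n\le4|\nu|$ otherwise. The terms with $|\nu|\le n/4$ cancel in $\mathbb EX$, so

$$
|\mathbb EX|\le n\sum_{|\nu|>n/4}\frac{M^4}{\nu^4}\le\frac{CM^4}{n^2},\qquad
\operatorname{Var}X\le\frac{16}{h}\sum_\nu\nu^2\sigma_\nu^4\le\frac{CM^3}{h}.
$$

Moreover, $Y\ge\frac14\sum_{|\nu|\le M}G_\nu$. A unit-scale Gamma variable of shape $a\ge3$ has inverse second moment $1/((a-1)(a-2))$, so $\mathbb EY^{-2}\le C/M^2$. By Cauchy–Schwarz and $M^3\le n^2$,

$$
\mathbb E_t|\tau-t|\le C\Big(\frac{M^3}{n^2}+\sqrt{\frac Mh}\Big)\le C\sqrt{\frac{n}{N_cr}}\le Cj .
$$

Let $\hat t$ be the integer in $[-T,T]$ nearest to $\tau$, and output $e_{\hat t}$ on the block. This map is $r$-local, and $\mathbb E_t|\hat t-t|\le Cj$. By Markov's inequality, it follows ramps up to $T$ if $C_0$ is large enough.

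There are no poles inside a block. On a seam between $e_{\hat t}$ and $e_{\hat t'}$, the step along $x$ is the principal value of $2\pi(\hat t'-\hat t)y/n$. All nonzero charges on the seam have the same sign, so there are exactly $|\hat t'-\hat t|$ poles. Summing over the seams gives $\mathbb E_tP\le Cjn/r$. ∎

## References

[1] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava, *Group synchronization on grids*, arXiv:1706.08561, 2017.

[2] M. Blumenthal and M. Uecker, *Phase-pole-free images and smooth coil sensitivity maps by regularized nonlinear inversion*, preprint, 2025.

[3] C. Brouder, G. Panati, M. Calandra, C. Mourougane, and N. Marzari, *Exponential localization of Wannier functions in insulators*, Physical Review Letters, 98 (2007), 046402.

[4] N. Dym, H. Lawrence, and J. W. Siegel, *Equivariant frames and the impossibility of continuous canonicalization*, in Proceedings of ICML, 2024.

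[5] B. Dymerska, O. Josephs, B. James, V. Malekian, N. N. Graedel, and M. F. Callaghan, *MORSE-PI: Flexible and artefact-free image reconstruction for structural and functional QSM and other phase-critical imaging applications*, arXiv:2606.21336, 2026.

[6] W. Gan, S. Shoushtari, Y. Hu, J. Liu, H. An, and U. S. Kamilov, *Block coordinate plug-and-play methods for blind inverse problems*, in Proceedings of NeurIPS, 2023.

[7] R. M. Goldstein, H. A. Zebker, and C. L. Werner, *Satellite radar interferometry: Two-dimensional phase unwrapping*, Radio Science, 23 (1988), pp. 713–720.

[8] H. C. M. Holme, S. Rosenzweig, F. Ong, R. N. Wilke, M. Lustig, and M. Uecker, *ENLIVE: An efficient nonlinear method for calibrationless and robust parallel imaging*, Scientific Reports, 9 (2019), 3034.

[9] W. Jung, S. Bollmann, and J. Lee, *Overview of quantitative susceptibility mapping using deep learning: Current status, challenges and opportunities*, arXiv:1912.05410, 2019.

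[10] N. Linial, *Locality in distributed graph algorithms*, SIAM Journal on Computing, 21 (1992), pp. 193–201.

[11] E. Ryu, J. Liu, S. Wang, X. Chen, Z. Wang, and W. Yin, *Plug-and-play methods provably converge with properly trained denoisers*, in Proceedings of ICML, 2019, pp. 5546–5557.

[12] D. J. Thouless, *Quantization of particle transport*, Physical Review B, 27 (1983), pp. 6083–6087.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[14] M. Uecker, T. Hohage, K. T. Block, and J. Frahm, *Image reconstruction by regularized nonlinear inversion: Joint estimation of coil sensitivities and image content*, Magnetic Resonance in Medicine, 60 (2008), pp. 674–682.

[15] Y. Yang, Y. Wang, J. Wang, J. Sun, and Z. Xu, *An unrolled implicit regularization network for joint image and sensitivity estimation in parallel MR imaging with convergence guarantee*, SIAM Journal on Imaging Sciences, 16 (2023).
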